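\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{A Short Analysis of Rectified Pessimistic-Optimistic Learning\\ for Continuum-armed Bandits with Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper simplifies the proof of the main theorem of Guo, Zhu and Liu on rectified pessimistic-optimistic learning (RPOL), a penalty method for maximizing an unknown function $f$ subject to an unknown constraint $g\le 0$. We obtain the regret bound and the cumulative violation bound as the two endpoints of one inequality that is linear in a multiplier. The theorem has a scale parameter $\rho>0$. For $\rho\ge1$ we prove it as stated, constants included. For every $\rho<1$ we show that the stated violation bound is false; the same proof gives a corrected bound, in which both corrected coefficients are optimal. We also prove the $O(\gamma_T\sqrt T)$ guarantee for RPOL with Gaussian process estimators from first principles, using one Gram--Schmidt computation and one scalar Gaussian integral.
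\end{abstract}

\section{Introduction}

In dose finding, resource allocation and model tuning, a learner must improve a reward $f(x)$ while respecting a constraint $g(x)\le0$, and it sees both functions only through noisy evaluations. When $x$ ranges over a continuum, this is the stochastic continuum-armed bandit with constraints (SCBwC).

The literature treats the constraint in two main ways. Safe optimization enforces it at every round and needs a known safe starting point \cite{Sui}. Long-term formulations control $\sum_t g(x_t)$, so slack in one round can offset a violation in another \cite{ZJ}. Guo, Zhu and Liu \cite{GZL} control the cumulative violation $\sum_t g^+(x_t)$, which allows no offsetting, and they need no safe starting point. Their main result \cite[Theorem 1]{GZL} bounds the regret and violation of their RPOL framework by the errors of its estimators.

In this paper, we give a shorter proof of that theorem for the same algorithm. We then give a self-contained proof of its principal application \cite[Theorem 2]{GZL}. No lemma of \cite{GZL} and no published confidence bound is used.

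\subsection{Main Contribution}

{\bf Proof Design}~ The proof in \cite{GZL} has three stages. It derives a ``self-bounding property'', uses it to bound the cumulative violation of the \emph{estimated} constraint, and transfers that bound to the true constraint through $(a+b)^+\le a^++b^+$. We remove the rectifier at the start, using
\begin{equation}
Qz^+\ge qz\qquad (z\in\mathbb R,\ 0\le q\le Q). \label{eq:lin}
\end{equation}
What remains is linear in the estimators, so the true functions can be substituted at once. The choice $q=0$ gives the regret and $q=Q$ gives the violation. The estimated cumulative violation and the transfer stage are no longer needed.

\medskip\noindent
{\bf Theoretical Results}~ We prove the following.
\begin{itemize}
\item For the general framework, Theorem \ref{thm:main} follows from one chain of four inequalities. It implies \cite[Theorem 1]{GZL} for all $\rho\ge1$, including the standard case $\rho=1$.
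\item For $\rho<1$, Proposition \ref{prop} refutes the violation bound stated in \cite{GZL}. Theorem \ref{thm:main} thus recovers the original statement for exactly those $\rho$ for which it is true, and repairs it for the others.
\item For Gaussian process estimators, Theorem \ref{thm:ucb} gives $O(\gamma_T\sqrt T)$ regret and violation with the original parameters. One orthogonalization controls both the estimation error and the sum of the confidence widths.
\end{itemize}
The original proof of the general theorem is already elementary, and ours shares with it the comparison of the chosen arm with the optimal arm. The larger saving is in the complete route to the rate $O(\gamma_T\sqrt T)$, as Table \ref{tab} shows.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|p{6.1cm}|p{4.9cm}|}
\hline
Step & Guo, Zhu and Liu \cite{GZL} & This paper\\ \hline
Regret and violation & Self-bounding property, estimated violation, transfer & One inequality at $q=0$ and $q=Q_t$\\ \hline
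Estimation error & Bias and noise bounded separately by operator identities & Gram--Schmidt and Cauchy--Schwarz\\ \hline
Concentration & Cited kernel self-normalized inequality & Scalar Gaussian integral and a stopped supermartingale\\ \hline
Sum of widths & Cited information gain formula & The same Gram--Schmidt step\\ \hline
\end{tabular}
\caption{Ingredients of the two analyses.}\label{tab}
\end{table}

\subsection{Related Work}

{\bf Bandits with Cumulative Constraint Violation}~ The algorithm and Condition \ref{cond} are from \cite{GZL}, which adapts the rectified penalty of \cite{GLWY}. The closest later analysis we know is that of Wei, Liu and Ying \cite{WLY} for reinforcement learning, which keeps the three stages described above. Xu et al.\ \cite{Xu} obtain the same rate for a different algorithm that enforces the estimated constraint exactly. Lu and Paulson \cite{LP} bound regret plus a fixed multiple of the violation, which is close to our endpoint $q=Q_t$. Proving an inequality for a range of multipliers and choosing one afterwards is familiar from primal-dual analyses \cite{MJY,ZJ}. Here \eqref{eq:lin} supplies that range without any analysis of a dual update.

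\medskip\noindent
{\bf Confidence Bounds for Kernel Regression}~ The usual bounds rest on self-normalized concentration in a Hilbert space \cite{AY,CG}; a simpler proof of it, by finite-dimensional truncation, is in \cite{WWR}. The radius we obtain in \eqref{eq:conf} is due to Flynn and Reeb \cite{FR}, who derive it from a multivariate Gaussian mixture, an ellipsoid defined by the covariance operator, and Lagrangian duality. Our derivation avoids these tools, but its individual ideas are known. Lemma \ref{lem:gs} combines the hypercircle inequality \cite{GW} (see \cite{Lahr} for noisy data), the ridge regression identity of Zhdanov and Kalnishkan \cite{ZK}, and the information gain formula of \cite{Sri}. Lemma \ref{lem:noise} is a one-step form of sequential likelihood mixing \cite{FR,Kir}. Jun and Kim \cite{JK} use a related online ridge identity to build linear confidence sets. Our contribution to this part is only the arrangement of these ideas into one short argument.

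\section{Problem Formulation}

Let $\mathcal X\subseteq\mathbb R^d$ and $f,g:\mathcal X\to\mathbb R$. In round $t\in[T]=\{1,\dots,T\}$ the learner plays $x_t\in\mathcal X$ and receives
\[
r_t=f(x_t)+\xi^f_t,\qquad c_t=g(x_t)+\xi^g_t .
\]
Let $\mathcal F_{t-1}$ be the history before this feedback, including $x_t$. We write $z^+=\max(z,0)$.

\medskip\noindent
{\bf Gaussian process model}~ Each $h\in\{f,g\}$ has its own positive semidefinite kernel $k^h$. We omit the superscript when a statement applies to both functions, and write $y_s=h(x_s)+\xi_s$ for the observations. With $\lambda=1+2/T$, $K_t=[k(x_i,x_j)]_{i,j<t}$, $k_t(x)=[k(x_s,x)]_{s<t}$ and $y_{<t}=[y_s]_{s<t}$, put
\begin{equation}
\begin{aligned}
\mu_t(x)&=k_t(x)^\top(K_t+\lambda I)^{-1}y_{<t},\\
\sigma_t^2(x)&=k(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).
\end{aligned}\label{eq:gp}
\end{equation}
For the squared exponential kernel used in \cite{GZL}, this starts from $\mu_1=0$ and $\sigma_1=1$. The information gain is $\gamma_t=\sup\frac12\ln\det(I+\lambda^{-1}K_t)$, where the supremum is over $x_1,\dots,x_{t-1}\in\mathcal X$.

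\medskip\noindent
{\bf Regret and cumulative constraint violation}~ Let $x^*$ maximize $f$ on $\{x:g(x)\le0\}$. The two performance measures are
\[
\mathcal R(T)=\sum_{t=1}^T\bigl(f(x^*)-f(x_t)\bigr),\qquad
\mathcal V(T)=\sum_{t=1}^T g^+(x_t).
\]
As in \cite{GZL}, $x^*$ and the maximizers in the algorithm below are assumed to exist.

\section{Rectified Pessimistic-Optimistic Learning Framework}

The framework of \cite{GZL} accepts any learning strategy that supplies an upper estimate $\hat f_t$ of the reward and a lower estimate $\check g_t$ of the constraint.

\medskip\hrule\smallskip
\noindent{\bf RPOL Framework} \cite{GZL}
\smallskip\hrule\smallskip
\noindent Set $Q_1=1$. For $t=1,\dots,T$:
\begin{itemize}
\item {\bf Learning:} form $\hat f_t$ and $\check g_t$ from the available feedback.
\item {\bf Decision:} play $x_t\in\argmax_{x\in\mathcal X}\ \hat f_t(x)-Q_t\check g_t^+(x)$.
\item {\bf Penalty update:} observe $r_t,c_t$ and set $Q_{t+1}=\max(Q_t+c_t^+,\sqrt t)$.
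\end{itemize}
\hrule\medskip

The intuition for our proof is that the surrogate equals $\min(\hat f_t,\ \hat f_t-Q_t\check g_t)$. A lower bound on its value at $x_t$ is therefore a lower bound on both entries of the minimum. The first says that the reward is large, and the second says that the constraint value is small.

We use the hypotheses of \cite{GZL}, with the noise assumption in a conditional form that includes their i.i.d.\ noise.

\begin{assumption}\label{as:f}
Each $h\in\{f,g\}$ has norm at most $B_h$ in the reproducing kernel Hilbert space (RKHS) of $k^h$, and $k^h(x,x)\le1$ on $\mathcal X$.
\end{assumption}

\begin{assumption}\label{as:n}
For $h\in\{f,g\}$, $t\in[T]$ and $\alpha\in\mathbb R$, we have $\mathbb E[e^{\alpha\xi^h_t}\mid\mathcal F_{t-1}]\le e^{\alpha^2R_h^2/2}$.
\end{assumption}

\begin{condition}\label{cond}
There are $\rho>0$ and nonnegative functions $e^f_t,e^g_t$ such that, with probability at least $1-p$, for all $t\in[T]$ and $x\in\mathcal X$,
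\[
0\le\hat f_t(x)-\rho f(x)\le e^f_t(x),\qquad
0\le\rho g(x)-\check g_t(x)\le e^g_t(x).
\]
\end{condition}

Write $E_f=\sum_{t=1}^Te^f_t(x_t)$ and $E_g=\sum_{t=1}^Te^g_t(x_t)$ for the cumulative errors.

\begin{theorem}\label{thm:main}
Under Assumption \ref{as:f} and Condition \ref{cond}, with probability at least $1-p$, RPOL satisfies
\[
\mathcal R(T)\le\frac{E_f}{\rho},\qquad
\mathcal V(T)\le\frac{E_g}{\rho}+\frac{E_f}{\rho}+4B_f\sqrt T .
\]
\end{theorem}

The proof is in Appendix \ref{app:main}. The regret bound is the one in \cite[Theorem 1]{GZL}. The violation bound stated there is
\begin{equation}
\mathcal V(T)\le\frac{E_g}{\rho}+E_f+4\rho B_f\sqrt T. \label{eq:printed}
\end{equation}
Its last two terms are $\rho$ times ours, so Theorem \ref{thm:main} implies it whenever $\rho\ge1$. The discrepancy comes from the transfer stage in \cite[Appendix A]{GZL}, where the factor $1/\rho$ in front of $\sum_t\check g_t^+(x_t)$ is dropped. The next result, proved in Appendix \ref{app:prop}, shows that the correction is necessary.

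\begin{proposition}\label{prop}
Fix $\rho>0$ and $a,b\in\mathbb R$. Suppose that RPOL satisfies
\begin{equation}
\mathcal V(T)\le E_g/\rho+aE_f+bB_f\sqrt T \label{eq:ab}
\end{equation}
for every $T$ and every noiseless instance in which Assumption \ref{as:f} and the inequalities of Condition \ref{cond} hold surely. Then $a\ge1/\rho$ and $b\ge4$. In particular, \eqref{eq:printed} has a counterexample for every $\rho<1$.
\end{proposition}

\begin{remark}
The proof of Theorem \ref{thm:main} treats each round separately, and uses the penalty update only through $Q_1=1$ and $Q_{t+1}\ge\sqrt t$. It therefore applies unchanged to the delayed penalty update of \cite{GZL}, and to time-varying $f_t,g_t,x_t^*$ with $|f_t|\le B_f$. We do not revisit the estimators designed for those two variants.
\end{remark}

\section{Rectified Pessimistic-Optimistic Learning for SCBwC}

{\bf GP-UCB/LCB}~ The algorithm RPOL-UCB of \cite{GZL} is RPOL with
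\[
\hat f_t=\mu^f_t+\beta^f_t\sigma^f_t,\qquad
\check g_t=\mu^g_t-\beta^g_t\sigma^g_t,\qquad
\beta^h_t=B_h+R_h\sqrt{2(\gamma^h_t+1+\ln(2/p))}.
\]
To apply Theorem \ref{thm:main}, we must check Condition \ref{cond} and bound $E_f$ and $E_g$. Fix $h\in\{f,g\}$, drop it from the notation, and define
\[
w_s=\frac{\sigma_s^2(x_s)}{\lambda},\qquad
d_s=\mu_s(x_s)-h(x_s),\qquad
D_s=\xi_s^2-\frac{(\xi_s-d_s)^2}{1+w_s}.
\]
The first lemma is deterministic, and reduces the error at all points $x$ to one scalar sum. The second bounds that sum. Both are proved in Appendix \ref{app:ucb}.

\begin{lemma}\label{lem:gs}
Let $h$ belong to the RKHS of $k$. For arbitrary arms and noise values, all $t\in[T]$ and all $x\in\mathcal X$,
\[
\bigl(h(x)-\mu_t(x)\bigr)^2\le\sigma_t^2(x)\Bigl(\|h\|_k^2+\frac1\lambda\sum_{s<t}D_s\Bigr),
\qquad
\prod_{s<t}(1+w_s)=\det(I+\lambda^{-1}K_t).
\]
\end{lemma}

\begin{lemma}\label{lem:noise}
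Let Assumption \ref{as:n} hold and $\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\in[T]$,
\[
\sum_{s<t}D_s\le R^2\sum_{s<t}\ln(1+w_s)+2R^2\ln(1/\delta).
\]
\end{lemma}

Together with Theorem \ref{thm:main}, they give \cite[Theorem 2]{GZL}.

\begin{theorem}\label{thm:ucb}
Let Assumptions \ref{as:f} and \ref{as:n} hold, let $p\in(0,1)$, and put $U_h=2\beta^h_T\bigl(1+2\sqrt{(T+2)\gamma^h_T}\bigr)$. With probability at least $1-p$, RPOL-UCB satisfies
\[
\mathcal R(T)\le U_f,\qquad \mathcal V(T)\le U_f+U_g+4B_f\sqrt T.
\]
For fixed nonzero kernels and fixed $B_h,R_h,p$, both bounds are $O(\gamma_T\sqrt T)$, where $\gamma_T=\max(\gamma^f_T,\gamma^g_T)$.
\end{theorem}

\section{Conclusion}

The regret and violation guarantees of RPOL are two cases of one linear inequality. This shortens the proof of the main theorem of \cite{GZL} and gives its correct dependence on $\rho$. The resulting $O(\gamma_T\sqrt T)$ rate needs in addition only an orthogonalization and a scalar supermartingale.

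\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Work on the event of Condition \ref{cond}. There $\check g_t(x^*)\le\rho g(x^*)\le0$, so for every $q\in[0,Q_t]$,
\begin{align*}
\rho f(x^*)
&\le \hat f_t(x^*)-Q_t\check g_t^+(x^*) &&\text{(Condition \ref{cond})}\\
&\le \hat f_t(x_t)-Q_t\check g_t^+(x_t) &&\text{(choice of $x_t$)}\\
&\le \hat f_t(x_t)-q\,\check g_t(x_t) &&\text{(by \eqref{eq:lin})}\\
&\le \rho f(x_t)+e^f_t(x_t)-q\bigl(\rho g(x_t)-e^g_t(x_t)\bigr) &&\text{(Condition \ref{cond}).}
\end{align*}
By Assumption \ref{as:f}, $|f(x)|=|\langle f,k^f(x,\cdot)\rangle|\le B_f$. Hence $q=0$ and $q=Q_t\ge1$ give, respectively,
\[
f(x^*)-f(x_t)\le\frac{e^f_t(x_t)}{\rho},\qquad
g(x_t)\le\frac{e^g_t(x_t)+e^f_t(x_t)}{\rho}+\frac{2B_f}{Q_t}.
\]
The last bound is nonnegative, so it also bounds $g^+(x_t)$. Summing over $t$ proves the theorem, because $Q_1=1$ and $Q_{t+1}\ge\sqrt t$ give $\sum_{t=1}^T1/Q_t\le2+\int_1^Tu^{-1/2}\,du=2\sqrt T$. \hfill$\square$

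\section{Proof of Proposition \ref{prop}}\label{app:prop}

The theorem allows any estimators that satisfy Condition \ref{cond}, so we may prescribe them. Both instances below are noiseless.

\medskip\noindent
{\bf The coefficient $a$:} Let $\mathcal X=[0,1]$, and use a squared exponential kernel $k$ for both functions. Take $f=0$ and $g=k(1,\cdot)-k(0,\cdot)$. Then $g$ is strictly increasing, $g(0)<0<g(1)$, and Assumption \ref{as:f} holds with $B_g=2$ and any $B_f>0$. For $T=1$ and $\theta>\rho$, Condition \ref{cond} holds with
\[
\hat f_1=e^f_1=\theta g^+,\qquad \check g_1=\rho g,\qquad e^g_1=0.
\]
The surrogate is $(\theta-\rho)g^+$, so $x_1=1$, and \eqref{eq:ab} reads $g(1)\le a\theta g(1)+bB_f$. Letting $B_f\downarrow0$ and $\theta\downarrow\rho$ gives $a\ge1/\rho$.

\medskip\noindent
{\bf The coefficient $b$:} Let $\mathcal X=[-1,1]$, $k^f(x,x')=xx'$ and $k^g(x,x')=(1+xx')/2$. For $B>0$, take $f(x)=Bx$ and $g(x)=B(1+x)$. Then $x^*=-1$. Since $f=Bk^f(1,\cdot)$ and $g=2Bk^g(1,\cdot)$, Assumption \ref{as:f} holds with $B_f=B$ and $B_g=2B$. For $\theta\in(0,1)$, Condition \ref{cond} holds with
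\[
\hat f_t=\rho f,\qquad e^f_t=0,\qquad
\check g_t=\frac{\theta\rho}{Q_t}\,g,\qquad e^g_t=\rho\Bigl(1-\frac{\theta}{Q_t}\Bigr)g,
\]
because $g\ge0$ and $Q_t\ge1$. The surrogate $\rho B(x-\theta(1+x))$ is strictly increasing, so $x_t=1$ and $c_t=2B$ in every round. After cancellation, \eqref{eq:ab} reads $2\theta\sum_{t=1}^T1/Q_t\le b\sqrt T$.

Fix $T$ and let $B\downarrow0$. By induction $Q_{t+1}=\max(Q_t+2B,\sqrt t)\to\sqrt t$, so the sum tends to $1+\sum_{s=1}^{T-1}s^{-1/2}\ge2\sqrt T-1$. Thus $2\theta(2\sqrt T-1)\le b\sqrt T$. Letting $\theta\uparrow1$ and $T\to\infty$ gives $b\ge4$. \hfill$\square$

\section{Proof of Theorem \ref{thm:ucb}}\label{app:ucb}

\subsection{Proof of Lemma \ref{lem:gs}}

Fix $t$. Let $\mathcal H$ be the RKHS of $k$, and let $u_1,\dots,u_{t-1}$ be the standard basis of $\mathbb R^{t-1}$. In $\mathcal H\oplus\mathbb R^{t-1}$, put
\[
v=\Bigl(h,\ \lambda^{-1/2}\sum_{s<t}\xi_su_s\Bigr),\qquad
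b_x=\bigl(k(x,\cdot),\,0\bigr),\qquad
a_s=\bigl(k(x_s,\cdot),\,\sqrt\lambda\,u_s\bigr).
\]
Then $\langle v,b_x\rangle=h(x)$, $\langle v,a_s\rangle=y_s$ and $\langle a_s,b_x\rangle=k(x_s,x)$. For $s\le t$, let $P_s$ be the orthogonal projection onto the span of $a_1,\dots,a_{s-1}$. These vectors have Gram matrix $K_s+\lambda I$, so the coefficients of $P_sb_x$ in this basis are $(K_s+\lambda I)^{-1}k_s(x)$. Thus \eqref{eq:gp} says that
\begin{equation}
h(x)-\mu_s(x)=\langle v,(I-P_s)b_x\rangle,\qquad \sigma_s(x)=\|(I-P_s)b_x\|. \label{eq:proj}
\end{equation}

For $s<t$, let $z_s=(I-P_s)a_s$ be the Gram--Schmidt vectors. Since $(0,u_s)$ is orthogonal to $a_1,\dots,a_{s-1}$ and to $b_{x_s}$, we have the orthogonal sum $z_s=(I-P_s)b_{x_s}+(0,\sqrt\lambda\,u_s)$. By \eqref{eq:proj},
\[
\|z_s\|^2=\lambda(1+w_s),\qquad \langle v,z_s\rangle=\xi_s-d_s.
\]
The Gram determinant $\det(K_t+\lambda I)$ equals $\prod_{s<t}\|z_s\|^2$, which is the second claim. By Pythagoras,
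\[
\|(I-P_t)v\|^2=\|v\|^2-\sum_{s<t}\frac{\langle v,z_s\rangle^2}{\|z_s\|^2}
=\|h\|_k^2+\frac1\lambda\sum_{s<t}D_s.
\]
The first claim is now Cauchy--Schwarz applied to $h(x)-\mu_t(x)=\langle(I-P_t)v,(I-P_t)b_x\rangle$. \hfill$\square$

\subsection{Proof of Lemma \ref{lem:noise}}

If $R=0$, the noise vanishes almost surely and $D_s\le0$. So let $R>0$. Put $Z_s=d_s+R\sqrt{w_s}\,G$, where $G$ is a standard normal variable independent of everything else. Convolving two normal laws gives
\[
\mathbb E_G\exp\Bigl(-\frac{(\xi_s-Z_s)^2}{2R^2}\Bigr)
=\frac1{\sqrt{1+w_s}}\exp\Bigl(-\frac{(\xi_s-d_s)^2}{2R^2(1+w_s)}\Bigr).
\]
Multiplying by $\exp(\xi_s^2/(2R^2))$, we get
\[
L_s:=\frac{\exp(D_s/(2R^2))}{\sqrt{1+w_s}}
=\mathbb E_G\exp\Bigl(\frac{\xi_sZ_s}{R^2}-\frac{Z_s^2}{2R^2}\Bigr).
\]
For each value of $G$, the variable $Z_s$ is $\mathcal F_{s-1}$-measurable. Assumption \ref{as:n} and Tonelli's theorem therefore give $\mathbb E[L_s\mid\mathcal F_{s-1}]\le1$, so $L_1\cdots L_n$ is a nonnegative supermartingale starting at $1$. Stop it when it first exceeds $1/\delta$, or at time $T$. By Markov's inequality, it exceeds $1/\delta$ by time $T$ with probability at most $\delta$. Taking logarithms proves the lemma. \hfill$\square$

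\subsection{Proving Theorem \ref{thm:ucb}}

The determinant identity in Lemma \ref{lem:gs} shows that $\sum_{s<t}\ln(1+w_s)\le2\gamma_t$, and that $\gamma_t$ and $\beta_t$ are nondecreasing in $t$. Apply both lemmas to $f$ and to $g$ with $\delta=p/2$. Since $\lambda\ge1$, with probability at least $1-p$,
\begin{equation}
|h(x)-\mu_t(x)|\le\sigma_t(x)\sqrt{B^2+\frac{2R^2}{\lambda}\Bigl(\gamma_t+\ln\frac2p\Bigr)}\le\beta_t\sigma_t(x) \label{eq:conf}
\end{equation}
for both functions, all $t\in[T]$ and all $x\in\mathcal X$. This gives Condition \ref{cond} with $\rho=1$ and $e^h_t=2\beta^h_t\sigma^h_t$.

Next, $\sigma_s\le1$, so $w_s\in[0,1]$ and hence $w_s\le2\ln(1+w_s)$. By Cauchy--Schwarz and $\lambda T=T+2$,
\[
\sum_{t=1}^T\sigma_t(x_t)\le1+\Bigl(\lambda T\sum_{s<T}w_s\Bigr)^{1/2}\le1+2\sqrt{(T+2)\gamma_T}.
\]
Thus $E_h\le U_h$, and Theorem \ref{thm:main} gives both bounds. Finally, for $T\ge2$ we have $\gamma^h_T\ge\frac12\ln(1+\frac12\sup_xk^h(x,x))$, a positive constant for a nonzero kernel. So $\beta^h_T=O(\sqrt{\gamma^h_T})$, and both bounds are $O(\gamma_T\sqrt T)$. \hfill$\square$

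\end{document}
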